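# Spearman Rank Correlation Screening under Arbitrary Right Censoring: The Identified Set Is Convex and Estimable at the Complete-Data Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly what right-censored data reveal about the Spearman correlations between a response and $p$ predictors when nothing is assumed about the censoring mechanism. These correlations are quadratic in the unknown law of the response. Nevertheless, the closure of the set of compatible correlation vectors is always convex, and its support function is explicit. Convexity holds whenever the censoring intervals are pairwise disjoint or nested. It can fail if two intervals cross, and it can fail for Kendall's $\tau$. Under right censoring, a tuning-free estimator recovers the whole set in sup-norm Hausdorff distance at the minimax rate $\sqrt{\log p/n}$, without regularity conditions. The resulting procedure has the sure-screening property. Up to this rate, it retains only predictors that every rule valid under arbitrary censoring must retain. Under a bounded-density condition, the estimated bounds agree with complete-data Spearman statistics up to order $\{\log(np)/n\}^{2/3}$. Under continuous hazards and positivity, convexity and estimation extend to partly or wholly ignorable censoring, with an added error for estimated weights.

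## 1 Introduction

Survival studies in genomics record far more predictors than patients, and their analysis usually starts by discarding predictors with little marginal association with the outcome. For a complete response, this approach began with Fan and Lv (2008). Model-free versions include those of Zhu et al. (2011) and Li et al. (2012).

For a censored response, there are procedures based on quantiles (He, Wang, and Hong 2013; Wu and Yin 2015), Kendall's $\tau$ (Song et al. 2014), Gehan's statistic (Xu, Li, and Ying 2020) and Chatterjee's coefficient (Chen, Peng, and Zhou 2026). Wang, Yan, and Yan (2023) use Spearman's correlation, imputing the rank of each censored response, and emphasize high censoring rates. All of these methods assume some form of independence between failure and censoring. That assumption cannot be verified from the data (Tsiatis 1975). Even when it holds, Spearman's correlation is not identified if subjects outlive the follow-up (Eden, Li, and Shepherd 2022). This leaves a basic question: which values and rankings of the $p$ correlations do censored data allow?

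For a survival curve, the corresponding question was answered by Peterson (1976). For functionals linear in an interval-valued response, the identified set is convex and can be estimated through its support function (Beresteanu and Molinari 2008). Ranks fall outside that theory, because moving one censored subject changes the ranks of the others.

The closest work concerns a single index. Komiyama and Matsuda (2026) bound prediction performance under dependent censoring. The preprint arXiv:2612.19909 obtains sharp bounds for the concordance index by optimizing the placement of censored subjects, and the placement rule in our Proposition 1 is of the same kind. In a finite sample, optimizing one weighted sum of ranks is a classical scheduling problem (Horn 1972), and the convex hull of the feasible schedules was studied by Queyranne and Wang (1991). Screening requires the joint set, since one unobserved response must account for all predictors at once. In particular, we must know whether the points of the convex hull correspond to actual populations. For finitely many wholly unobserved responses, this is a known fact about paired comparisons (Joe 1988; Aldous and Kolesnik 2022). We know of no such result under censoring.

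This article makes three contributions.

- We show that the joint identified set is convex under arbitrary right censoring, and we characterize the interval schemes that share this property.
- We estimate the entire set at the complete-data minimax rate, with no conditions on the data distribution. This yields the limits of sure screening and rank consistency under arbitrary censoring.
- Under the additional conditions (C1) and (C2) below, respectively, we obtain a distributional approximation and a sharp sensitivity analysis that connects conditionally independent and arbitrary censoring.

## 2 Screening Procedures

Let $Y$ be a real response and $\boldsymbol X=(X_1,\ldots,X_p)^\top$. A prime denotes an independent copy. We identify numbers with one-point sets. For $A,B\subset\mathbb R$, put $[A<B]=1$ if every point of $A$ is smaller than every point of $B$, put $[A<B]=1/2$ if $A=B$ is a single point, and put $[A<B]=0$ otherwise. Define

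$$
U_k=E\{[X_k'<X_k]\mid \boldsymbol X\}-\tfrac12,\qquad V=E\{[Y'<Y]\mid Y\}-\tfrac12,\qquad \omega_k=E(U_kV).
$$

For continuous variables, $\omega_k$ is the utility of Wang, Yan, and Yan (2023), and $12\omega_k$ is Spearman's correlation. For $a\in\mathbb R^p$, write $W=a^\top\boldsymbol U$. Symmetrization gives

$$
a^\top\omega=E(WV)=\tfrac14E\{(W-W')\operatorname{sgn}(Y-Y')\}=E\{(W-W')_+(\tfrac12-[Y<Y'])\}.\tag{1}
$$

We observe $(\boldsymbol X,T,\delta)$, where $T=Y\wedge C$ and $\delta=1(Y\le C)$. Let $P$ denote its law. Equivalently, we observe $\boldsymbol X$ and a set $I$ containing $Y$, with $I=\{T\}$ if $\delta=1$ and $I=(T,\infty)$ if $\delta=0$.

A *completion* of $P$ is a law $Q$ of $(\boldsymbol X,I,Y)$ under which $(\boldsymbol X,I)$ has the observed law and $Y\in I$. Every completion arises from a censoring mechanism, for instance $C=T$. The identified set and its support function are

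$$
\Omega(P)=\operatorname{cl}\{\omega(Q):Q\text{ is a completion of }P\},\qquad h(a)=\max_{\omega\in\Omega(P)}a^\top\omega .
$$

Let $\psi_1(x)=x$ and $\psi_0(x)=x_+$. For an interval $J$, define

$$
\Phi(J,u)=E\{1(T\in J)\psi_\delta(u-W)\},\qquad \Psi(c,u)=\sup_{t\ge c}\Phi((-\infty,t],u).
$$

A *cut* is a set of the form $(-\infty,t)$, $(-\infty,t]$ or $\mathbb R$. Let $J(c,u)$ be the smallest maximizer of $\Phi(\cdot,u)$ among cuts containing $c$. The *extremal order* $\prec_a$ leaves failures at their observed times and places each censored subject immediately after the times in $J(T,W)$. Subjects with the same cut are ordered by $W$.

**Proposition 1.** *For every law $P$ of right-censored data,*

$$
h(a)=e(a)+E\big[(1-\delta)\{\Psi(T,W)-\tfrac12\Phi(\mathbb R,W)\}\big],\tag{2}
$$

*where $e(a)=\frac14E\{\delta\delta'(W-W')\operatorname{sgn}(T-T')\}$. This is the value of (1) under $\prec_a$. The same formula gives $\sup_QE(WV)$ for any bounded function $W$ of $\boldsymbol X$. For a law on $n$ points with given scores $W$, it can be computed in $O(n\log n)$ operations.*

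Let $P_n$ be the empirical law of $n$ independent observations. Our estimator is $\widehat\Omega=\Omega(P_n)$, with support function $\widehat h$. It depends only on ranks and censoring indicators. With $\mathbf e_k$ the $k$th coordinate vector, the screening utility and screening set are

$$
\widehat\omega_k^+=\max\{\widehat h(\mathbf e_k),\widehat h(-\mathbf e_k)\},\qquad \widehat{\mathcal A}_\gamma=\{k:\widehat\omega_k^+\ge\gamma\}.
$$

The total cost is $O(pn\log n)$, as for complete data. To compare two predictors, we use

$$
\widehat\Delta_{jk}=\max_{\sigma=\pm1}\ \min_{\sigma'=\pm1}\{-\widehat h(\sigma'\mathbf e_k-\sigma\mathbf e_j)\}.
$$

## 3 Theoretical Properties

We first describe the identified set and then turn to estimation and screening. All proofs are in the Appendix. In Theorem 1, $I$ may be any point or open interval, and completions are defined as before.

**Theorem 1.** (i) (Convexity) *Suppose that $I$ and $I'$ are almost surely disjoint or nested, as they are under right censoring. Then $\Omega(P)$ is convex, and*

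$$
h(a)=E\{(W-W')_+(\tfrac12+[I<I'])\}-E\inf_{y\in I}\varphi(y,W),\tag{3}
$$

*where $\varphi(y,u)=E\{(u-W)_+[y<I]+(W-u)_+[I<y]\}$.*

(ii) (Necessity of Nesting) *Take any two open intervals that overlap and are not nested. There is a law with $p=3$, under which $I$ is a point or one of these intervals, such that $\Omega(P)$ is not convex.*

(iii) (Kendall's $\tau$) *For every censoring rate in $(0,1)$, there is a law with $p=3$ and one fixed censoring time whose identified set of Kendall correlations is not convex. Computing the sample support function for Kendall's $\tau$ is NP-hard when $p=4$.*

Among schemes that allow exact observations, nesting is thus precisely what guarantees convexity. Part (i) also covers left censoring, and grouped follow-up with dropout at the grid points. Its proof applies to any bounded vector of functions of $\boldsymbol X$ in place of $\boldsymbol U$. When their covariance matrix is invertible, a linear map therefore gives the sharp set for the coefficients in the least-squares regression of the rank of $Y$ on them.

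From now on the data are right-censored. Let $d_H$ denote Hausdorff distance for the sup norm.

**Theorem 2.** (Optimal Estimation) *There is a universal constant $K$ such that, for all $P$, $n$, $p$ and $t>0$, with probability at least $1-e^{-t}$,*

$$
d_H\{\widehat\Omega,\Omega(P)\}=\sup_{\|a\|_1\le1}|\widehat h(a)-h(a)|\le r_n:=K\sqrt{\frac{\log(2p)+t}{n}}.\tag{4}
$$

*If $2\le p\le e^n$, then every estimator has error at least $\sqrt{\log p/n}/96$ with probability at least $1/4$ under some $P$, even without censoring.*

The bound involves neither the censoring rate nor any positivity or smoothness constant. It holds in all directions simultaneously, although each direction has its own extremal imputation.

For screening, put $\omega_k^+=\max_{\omega\in\Omega(P)}|\omega_k|$ and $\Delta_{jk}=\min_{\omega\in\Omega(P)}(|\omega_j|-|\omega_k|)$. Let $\mathcal D$ be the set of active predictors.

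**Theorem 3.** *The following statements hold under every censoring mechanism.*

(i) (Sure-Screening Property) *If the true utilities satisfy $\min_{k\in\mathcal D}|\omega_k|\ge\gamma+x+2/n$ for some $x>0$, then*

$$
{\rm pr}(\mathcal D\subset\widehat{\mathcal A}_\gamma)\ge1-|\mathcal D|\exp(-8nx^2/9).
$$

(ii) (Minimality) *On the event (4), $\widehat{\mathcal A}_\gamma\subset\{k:\omega_k^+\ge\gamma-r_n\}$. Conversely, suppose that a rule retains every $k$ with $|\omega_k|>\gamma$ with probability at least $1-\alpha$, under all laws of $(\boldsymbol X,Y,C)$. Then it retains each $k$ with $\omega_k^+>\gamma$ with probability at least $1-\alpha$.*

(iii) (Rank-Consistency) *On the event (4), $\widehat\Delta_{jk}>2r_n$ implies that the true utilities satisfy $|\omega_j|>|\omega_k|$. On the same event, every pair with $\Delta_{jk}>4r_n$ passes this test.*

When $\log p=o(n)$, the procedure therefore recovers every exclusion and pairwise ranking that the observed law supports with a fixed margin. The two remaining results each require one condition.

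(C1) The direction satisfies $\|a\|_1\le1$, and the conditional law of $W$ given $T$ and $\delta=0$ has a density bounded by $M\ge1$.

(C2) Times are nonnegative. Given $\boldsymbol X=x$, follow-up ends at $\tau(x)<\infty$, where all subjects still at risk are censored. Before $\tau(x)$, the cause-specific cumulative hazards $\Lambda_1(\cdot\mid x)$ of failure and $\Lambda_0(\cdot\mid x)$ of censoring are continuous and bounded. The function $G(t\mid x)=\exp\{-\Lambda_0(t\mid x)\}$, extended continuously to $\tau(x)$, is at least $g>0$.

Both conditions concern only the observed law. For a single continuous predictor, (C1) bounds the density of its rank given the censoring time.

**Theorem 4.** (Complete-Data Approximation) *Assume (C1). Let $\widetilde\omega^{\,a}$ be the ordinary sample version of $\omega$ when the responses are ranked by the population order $\prec_a$. For a universal constant $K$ and every $t>0$, with probability at least $1-e^{-t}$,*

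$$
0\le\widehat h(a)-a^\top\widetilde\omega^{\,a}\le KM\Big\{\frac{\log(2np)+t}{n}\Big\}^{2/3}.
$$

*In particular, for fixed $P$ and $a$, $\sqrt n\{\widehat h(a)-h(a)\}$ has a centered normal limit, possibly degenerate.*

No curvature or separation of the maximizers in $\Psi$ is assumed. If (C1) holds for all $\pm\mathbf e_k$ with a fixed $M$, and $\log p=o(n^{1/4})$, a union bound makes the remainder $o_p(n^{-1/2})$ for all $2p$ endpoints at once.

An investigator may be willing to treat part of the censoring as ignorable. Under (C2), and for $0\le\epsilon\le1$, let model $\mathcal M_\epsilon$ state that

$$
C=C_1\wedge C_2,\qquad C_1\perp(Y,C_2)\mid\boldsymbol X,\qquad {\rm pr}(C_1>t\mid\boldsymbol X)=G\{t\wedge\tau(\boldsymbol X)\mid\boldsymbol X\}^{1-\epsilon}.
$$

Since $C_2$ is unrestricted, this says that at most a fraction $\epsilon$ of the dropout hazard is informative. It is in the spirit of Slud and Rubinstein (1983), who bound a different hazard ratio. Define

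$$
w=G(T\mid\boldsymbol X)^{\epsilon-1}\big[1-(1-\epsilon)1\{\delta=0,\ T<\tau(\boldsymbol X)\}\big],\qquad dP_\epsilon=w\,dP .
$$

**Theorem 5.** (Partly Ignorable Censoring) *Under (C2), the identified set in $\mathcal M_\epsilon$ is $\Omega(P_\epsilon)$. It is convex, with support function (2) evaluated under $P_\epsilon$. Let $\widehat P_\epsilon$ give the observations masses proportional to any data-dependent weights $\widehat w_i\ge0$, not all zero. For a universal constant $K$ and every $t>0$, with probability at least $1-e^{-t}$,*

$$
d_H\{\Omega(\widehat P_\epsilon),\Omega(P_\epsilon)\}\le\frac Kg\sqrt{\frac{\log(2p)+t}{n}}+\frac Kn\sum_{i=1}^n|\widehat w_i-w_i| .
$$

At $\epsilon=1$ the weights equal one. At $\epsilon=0$ we obtain the sharp set under conditionally independent censoring with covariate-dependent follow-up. Taking $\boldsymbol X=X_k$ then gives the independence assumption of Wang, Yan, and Yan (2023).

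## 4 Examples

The following exact calculations use the Spearman scale $\rho_k=12\omega_k$. The censoring rate is $c$.

**Example 1** (*Dropout throughout the study*). Let $X_k$, $T$ and $\delta$ be independent, with $X_k$ and $T$ continuous. For $a=\mathbf e_k$,

$$
\Phi(J,u)={\rm pr}(T\in J)s(u),\qquad s(u)=(1-c)u+\tfrac c2(u+\tfrac12)^2 .
$$

Formula (2) reduces to $h(\pm\mathbf e_k)=(c/2)\int_{-1/2}^{1/2}s(u)_+\,du$. With $b=\sqrt{1-c}$, the sharp interval is

$$
|\rho_k|\le c^2+\frac{c\,b^3(2+b)}{(1+b)^2}.
$$

Its half-width is about $0.37$ at 45% censoring and $0.56$ at 65% censoring. By Theorem 3(ii), discarding such a predictor while guaranteeing to retain weaker signals requires further assumptions, at any sample size.

**Example 2** (*One end of follow-up*). Let $C$ be constant, and let $\omega^\circ$ be the utility vector when all survivors are tied. In (1), only pairs of survivors are undetermined, so

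$$
h(a)=a^\top\omega^\circ+\tfrac{c^2}{4}E(|W-W'|\mid\delta=\delta'=0).
$$

If $Y$ is continuous and $X_k$ is a strictly increasing function of $Y$, then $\rho_k$ ranges over $[1-2c^3,1]$. Its sign is identified for $c<2^{-1/3}\approx79\%$.

Now let the predictors be continuous, mutually independent and independent of $(T,\delta)$. Each $\rho_k$ ranges over $[-c^2,c^2]$, so it is not point-identified although the censoring is independent. However, $\omega$ equals $c^2$ times the covariance, among survivors, of $\boldsymbol U$ with the within-survivor rank. Bessel's inequality gives $\sum_k\rho_k^2\le c^4$. The marginal intervals form a cube, whereas the joint set lies inside its inscribed ball. At most $c^4/\gamma^2$ of these predictors can simultaneously have $|\rho_k|\ge\gamma$, whatever $p$ is.

## 5 Conclusion

Right-censored data determine a convex set of Spearman correlation vectors. This set has an explicit support function and can be estimated in ultrahigh dimension at the same rate as a single vector from complete data. Heavy censoring can make the set wide, and that width is a limit on every procedure valid under arbitrary censoring. Theorem 5 gives the sharp set when some of the censoring is assumed ignorable. We have not addressed estimation for nested schemes other than right censoring.

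## Appendix

Throughout, $K$ denotes a universal constant that may change from line to line.

### Proof of Proposition 1

By scaling, assume $|W|\le1/2$. Splitting (1) according to $(\delta,\delta')$ gives

$$
E(WV)=e(a)+E\{(1-\delta)\psi_{\delta'}(W-W')([Y'<Y]-\tfrac12)\}.\tag{5}
$$

If $\delta'=1$, then $Y'=T'$. If $\delta'=0$, then $\psi_0\ge0$ and $[Y'<Y]\le[T'<Y]$. For a censored subject we have $Y>T$, so integrating over the primed subject gives

$$
E'\{\psi_{\delta'}(W-W')[Y'<Y]\}\le\tfrac12\{\Phi((-\infty,Y),W)+\Phi((-\infty,Y],W)\}\le\Psi(T,W).
$$

This proves the upper bound in (2).

The function $\Phi(\cdot,u)$ is continuous along monotone sequences of cuts, and every sequence of cuts has a monotone subsequence. Hence its maximum over cuts containing $c$ exists and equals $\Psi(c,u)$. The intersection of all maximizers is a decreasing limit of maximizers, so $J(c,u)$ exists. Its endpoint is

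$$
\inf\Big\{t\ge c:\sup_{c\le s\le t}\Phi((-\infty,s],u)=\Psi(c,u)\Big\}.
$$

Right-continuity shows that the endpoint and the type of the cut are measurable.

We claim that

$$
u>u'\ \text{ and }\ c'\in J(c,u)\quad\Longrightarrow\quad J(c',u')\subset J(c,u).\tag{6}
$$

Otherwise $J'=J(c',u')$ strictly contains $J=J(c,u)$. Since $J$ contains $c'$, minimality of $J'$ gives $\Phi(J'\setminus J,u')>0$. Monotonicity in the second argument gives $\Phi(J'\setminus J,u)>0$, contradicting the optimality of $J$.

By (6), when $\delta=\delta'=0$ and $W>W'$, the primed subject comes first in $\prec_a$ if $T'\in J(T,W)$. If $T'\notin J(T,W)$, it comes second. The same description holds by definition when $\delta=0$ and $\delta'=1$. Thus (5), evaluated under $\prec_a$, equals (2).

To approximate this order by completions, give a censored subject the response $t+\eta(1+W)$, $t-\eta(1-W)$ or $\eta^{-1}+W$, according as its cut is $(-\infty,t]$, $(-\infty,t)$ or $\mathbb R$. Replace that value by $T+1$ if it does not exceed $T$. As $\eta\downarrow0$, each pairwise comparison eventually agrees with $\prec_a$. Dominated convergence proves (2).

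For a finite law, ties between censored subjects with equal scores can be broken without changing the value. Regard each group of tied failures, and each censored subject, as a job whose length is its mass. The failure groups form a chain, and each censored subject must follow the last group at or before its censoring time. These constraints form a rooted forest. Give each job the weight $\int(1-W)\,dP$ over its members. Since $EV=0$, maximizing $E(WV)$ is equivalent to minimizing total weighted completion time. For forests, this problem is solvable in $O(n\log n)$ operations (Horn 1972; Adolphson and Hu 1973). ∎

### Proof of Theorem 1

**Part (i).** *Step 1: an affine upper bound.* For disjoint or nested $I$ and $I'$,

$$
[Y<Y']=[Y<I']+[I<Y']-[I<I']+1_B[Y<Y'],\tag{7}
$$

where $B$ is the event that both intervals are open and $Y,Y'\in I\cap I'$.

The identity is immediate for disjoint sets and for two points. If $I$ is open and $I'\subset I$, the second and third terms on the right vanish. In that case $[Y<Y']=[Y<I']$ unless $I'$ is open and contains $Y$, which is the event $B$. On $B$ we have $[Y<I']=0$. The remaining case is symmetric.

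Substituting (7) into (1) gives $a^\top\omega(Q)=\ell_a(Q)-R_a(Q)$, where

$$
\ell_a(Q)=E\{(W-W')_+(\tfrac12+[I<I'])\}-E_Q\varphi(Y,W),
$$

$$
R_a(Q)=E\{(W-W')_+1_B[Y<Y']\}\ge0 .
$$

The functional $\ell_a$ is affine in $Q$.

*Step 2: removing ties.* Call $Q$ *diffuse* if the law of $Y$ on $\{I\text{ open}\}$ has no atoms. Given any completion, replace $Y$ by

$$
Y+\eta\zeta\min\{1,\operatorname{dist}(Y,\mathbb R\setminus I)\},
$$

where $0<\eta<1$ and $\zeta$ is independent and uniform on $(-1,1)$. This gives a diffuse completion $Q^\eta$. By the symmetry of $\zeta$ and dominated convergence, $\omega(Q^\eta)\to\omega(Q)$ as $\eta\downarrow0$.

Since each $I$ is a point or is open,

$$
\tfrac12\{\varphi(y-,u)+\varphi(y+,u)\}\le\varphi(y,u).
$$

Consequently, $\lim_{\eta\downarrow0}\ell_a(Q^\eta)\ge\ell_a(Q)$. The same inequality shows that the infimum of $\varphi(\cdot,u)$ over an open interval can be taken over rationals, which permits a measurable choice of near-minimizers. Hence the supremum of $\ell_a$ over diffuse completions is the right side of (3).

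*Step 3: removing the remainder at a fixed marginal.* Fix a diffuse $Q$. Let $\mathcal C(Q)$ be the set of completions with the same law of $Y$. All of them are diffuse. We show that, for every $a$,

$$
\sup_{\widetilde Q\in\mathcal C(Q)}a^\top\omega(\widetilde Q)\ge\ell_a(Q).\tag{8}
$$

Set $Q_0=Q$. Draw two independent subjects from $Q_m$, and exchange their responses on the event $S=B\cap\{(W-W')(Y-Y')<0\}$. Let $Q_{m+1}$ be the resulting law of the first subject. The exchange is feasible by the definition of $B$. It preserves the law of $Y$ because $S$ is symmetric in the two subjects. Thus $Q_{m+1}\in\mathcal C(Q)$.

Put $S_+=S\cap\{W>W'\}$, on which $Y<Y'$. For bounded $f$, the exchange changes $Ef(Y,W)$ by

$$
E\big[1_{S_+}\{f(Y',W)-f(Y,W)-f(Y',W')+f(Y,W')\}\big].
$$

For $y<y'$, the difference $\varphi(y,u)-\varphi(y',u)$ is nondecreasing in $u$. Taking $f=-\varphi$ shows that $\ell_a(Q_m)$ is nondecreasing in $m$. Taking $f(y,u)=u\arctan y$ shows that the nonnegative numbers

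$$
d_m=E\{1_{S_+}(W-W')(\arctan Y'-\arctan Y)\}
$$

are summable. Ties on $B$ have probability zero, so for every $\eta>0$,

$$
R_a(Q_m)\le d_m/\eta+\|a\|_1\,{\rm pr}(0<\arctan Y'-\arctan Y<\eta).
$$

The last probability does not depend on $m$ and tends to zero with $\eta$. Thus $R_a(Q_m)\to0$, which proves (8). Together, Steps 1–3 prove (3).

*Step 4: convexity.* Let $Q^{(0)}$ and $Q^{(1)}$ be diffuse, and let $0\le\lambda\le1$. Put

$$
Q=\lambda Q^{(0)}+(1-\lambda)Q^{(1)},\qquad z=\lambda\omega(Q^{(0)})+(1-\lambda)\omega(Q^{(1)}).
$$

Step 1 gives $a^\top z\le\ell_a(Q)$ for every $a$. On the convex family $\mathcal C(Q)$, the rank $V$ is a fixed function of $Y$. Hence $\omega$ is affine there, and $\omega\{\mathcal C(Q)\}$ is convex. By (8) and the separation theorem, $z$ lies in its closure, and so in $\Omega(P)$. By Step 2, diffuse completions give a dense subset of $\Omega(P)$. Therefore $\Omega(P)$ is convex.

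**Part (ii).** Write the intervals as $I_1=(l_1,r_1)$ and $I_2=(l_2,r_2)$, with $l_1<l_2<r_1<r_2$. Give mass $1/4$ to each of $I_1$, $\{l_2\}$, $\{r_1\}$ and $I_2$, and let the predictors be the indicators of the first three. For independent responses $Y_1\in I_1$ and $Y_2\in I_2$, the vector $\omega$ is an invertible affine function of

$$
x=E[Y_1<l_2],\qquad y=E[Y_2<Y_1],\qquad z=E[r_1<Y_2].
$$

Both $(1,0,1)$ and $(0,1,0)$ are attainable. However,

$$
y\le{\rm pr}(Y_1>l_2)\,{\rm pr}(Y_2<r_1)\le(1-x)(1-z),
$$

which excludes their midpoint from the closure.

**Part (iii).** Let a fraction $1-c$ fail before the censoring time. Divide the survivors into three equal groups, on which the three predictors take the values $(1,2,3)$, $(1,3,2)$ and $(2,1,3)$, respectively. The Kendall vector is an invertible affine function of $(E[Y_1<Y_2],E[Y_2<Y_3],E[Y_3<Y_1])$, where the $Y_j$ are independent responses from the three groups.

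The three cyclic orders average to $(2/3,2/3,2/3)$. For independent variables, the smallest of ${\rm pr}(Y_1<Y_2)$, ${\rm pr}(Y_2<Y_3)$ and ${\rm pr}(Y_3<Y_1)$ is at most $(\sqrt5-1)/2<2/3$ (Trybuła 1961). Ties are handled by Step 2. Hence the identified set is not convex.

Finally, maximizing the sum of four sample Kendall coefficients over the order of the survivors is Kemeny aggregation of four permutations. That problem is NP-hard (Dwork et al. 2001; Biedl, Brandenburg, and Deng 2009). Randomization and ties do not change the maximum, because they only average over orders. ∎

### A stability lemma

Let $\boldsymbol U$ be the rank vector defined by $P$. Let $\mathcal F$ consist of the indicators $1(X_k\le x)$ and the functions

$$
1(\delta=j)\{b^\top\boldsymbol U+q(T)\}_+,\qquad j\in\{0,1\},\quad\|b\|_1\le1,\quad q\text{ monotone},\quad|q|\le2.\tag{9}
$$

**Lemma 1.** *For any two laws $P$ and $\widetilde P$ of right-censored data,*

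$$
d_H\{\Omega(\widetilde P),\Omega(P)\}\le10Z,\qquad Z=\sup_{f\in\mathcal F}|(\widetilde P-P)f| .
$$

*Proof.* Both sets are compact and convex. Their distance is therefore the largest difference of their support functions over $\|a\|_1\le1$. Fix such an $a$, so that $|W|\le1/2$.

The rank functions under the two laws differ by at most $Z$. Since $|V|\le1/2$, using $W$ in place of the score defined by $\widetilde P$ changes the support function of $\Omega(\widetilde P)$ by at most $Z/2$. It remains to compare (2) under the two laws with the same $W$.

If $|u|\le1/2$ and $J$ is a half-line or $\mathbb R$, then

$$
1(T\in J)\{\pm(u-W)\}_+=\{\pm(u-W)-1(T\notin J)\}_+ .
$$

Thus $\Phi$ and $\Psi$ change by at most $3Z$, uniformly over cuts and $|u|\le1/2$. This contributes at most $9Z/2$. Changing the law of one subject at a time, the same identity shows that $e(a)$ changes by at most $2Z$.

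It remains to control the outer expectation in (2). The function $\Psi(c,\cdot)$ is convex, with right derivative $D(c,\cdot)\in[0,1]$. For $c<c'$,

$$
\Psi(c,u)-\Psi(c',u)=\Big[\sup_{c\le t<c'}\ \inf_{t'\ge c'}\{-\Phi((t,t'],u)\}\Big]_+
$$

is nonincreasing in $u$. Hence $D(c,u)$ is nondecreasing in $c$. It follows that

$$
q_m(c)=\inf\{v\in[-\tfrac12,\tfrac12]:D(c,v)>m\},\qquad\inf\emptyset=\tfrac12,
$$

is monotone in $c$. Integrating the derivative over its level sets gives

$$
\Psi(T,W)=\Psi(T,-\tfrac12)+\int_0^1\{W-q_m(T)\}_+\,dm .
$$

The first term is monotone in $T$, with values in $[-1,0]$. After multiplication by $1-\delta$, its negative and each integrand belong to (9). The expectation of $(1-\delta)\Psi(T,W)$ therefore changes by at most $2Z$.

The same representation, with constant $q_m$, applies to $\Phi(\mathbb R,W)$. It contributes at most $Z$ after the factor $1/2$. The contributions total $10Z$. ∎

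### Proof of Theorem 2

We prove a weighted bound that will also be used for Theorem 5. Let $w$ be a fixed function of the observation, with $0\le w\le1/g$. Then, with probability at least $1-e^{-t}$,

$$
\sup_{f\in\mathcal F}|(P_n-P)(wf)|\le\frac Kg\sqrt{\frac{\log(2p)+t}{n}}.\tag{10}
$$

For the class (9), symmetrization and the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) bound the expected supremum by

$$
\frac K{gn}\,E\Big\{\max_k\Big|\sum_i\xi_iU_{ik}\Big|+\sup_q\Big|\sum_i\xi_iq(T_i)\Big|\Big\},
$$

where the $\xi_i$ are independent signs. The first expectation is at most $K\sqrt{n\log(2p)}$. For the second, sort the $T_i$ and sum by parts. The supremum is at most a constant times the largest absolute partial sum of the signs, which has expectation at most $2\sqrt n$.

For each $k$, the indicators $1(X_k\le x)$ have expected supremum at most $K/(g\sqrt n)$ by the same partial-sum bound. The bounded-differences inequality and a union bound give (10). Taking $w=g=1$ and applying Lemma 1 proves (4).

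For the lower bound, take no censoring. Consider the uniform law on $[0,1]^{p+1}$ and the $p$ densities

$$
1+12\theta(x_k-\tfrac12)(y-\tfrac12),\qquad\theta^2=\frac{\log p}{16n}.
$$

Their identified sets are the points $0$ and $\theta\mathbf e_k/12$. Each $n$-sample law has Kullback–Leibler divergence at most $n\theta^2=(\log p)/16$ from the uniform one. By Theorem 2.5 of Tsybakov (2009), under one of these laws the error is at least $\theta/24$ with probability at least

$$
\frac{\sqrt p}{1+\sqrt p}\Big(\frac78-\frac1{\sqrt{8\log p}}\Big)\ge\frac14 .\qquad∎
$$

### Proof of Theorem 3

(i) The unobserved complete sample is a completion of $P_n$. Hence $\widehat\omega_k^+\ge|\widetilde\omega_k|$, where

$$
\widetilde\omega_k=n^{-3}\sum_{i,j,l}([X_{lk}<X_{ik}]-\tfrac12)([Y_j<Y_i]-\tfrac12).\tag{11}
$$

The summands lie in $[-1/4,1/4]$. The bias of (11) and the effect of changing one observation are each at most $3/(2n)$. The one-sided bounded-differences inequality and a union bound over $\mathcal D$ prove the claim.

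(ii) The inclusion follows from (4). If $\omega_k^+>\gamma$, then some completion has $|\omega_k|>\gamma$. The rule must retain $k$ with probability at least $1-\alpha$ under that completion, whose observed law is $P$.

(iii) On the event (4), $\widehat\Delta_{jk}$ is within $2r_n$ of

$$
\max_{\sigma=\pm1}\ \min_{\omega\in\Omega(P)}(\sigma\omega_j-|\omega_k|),
$$

which is at most $\Delta_{jk}$. If $\Delta_{jk}>0$, then $\omega_j$ has constant sign on the convex set $\Omega(P)$, and the displayed quantity equals $\Delta_{jk}$. Both assertions follow. ∎

### Proof of Theorem 4

Put $L=\log(2np)+t$ and $v=(L/n)^{1/3}$. We may assume $L\le n$. The probability bounds below can be made to hold jointly with probability at least $1-e^{-t}$ by increasing $K$.

Let $\widehat W_i$ be the score computed from sample ranks. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives

$$
\kappa:=\max_i|\widehat W_i-W_i|\le\min\{1,K\sqrt{L/n}\}.
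$$

Write $\Phi_n$ for the empirical version of $\Phi$ with scores $W_i$. Write $\widehat\Phi$ and $\widehat\Psi$ for the empirical versions with scores $\widehat W_i$.

*Step 1: sampling error acts as a shift of the score.* We show that, for all intervals $J$ and all $|u|\le3$,

$$
\Phi(J,u-2v)-Kv^2\le\Phi_n(J,u)\le\Phi(J,u+2v)+Kv^2.\tag{12}
$$

For $|x|\le5$, either sign and $j\in\{0,1\}$,

$$
v\psi_j(x)^2\le25\,|\psi_j(x\pm v)-\psi_j(x)|.
$$

Fix $J$ and $|u|\le4$, and let $f=1(T\in J)\psi_\delta(u-W)$. Bernstein's inequality and $L/(nv)=v^2$ give

$$
|(P_n-P)f|\le\frac v{25}Pf^2+Kv^2\le|\Phi(J,u\pm v)-\Phi(J,u)|+Kv^2 .
$$

Use quantiles of $T$ to partition $\mathbb R$ into at most $2n+1$ cells, each a point or an open interval of probability at most $1/n$. Take a union bound over unions of consecutive cells and over $u\in v\mathbb Z\cap[-4,4]$. All open cells have empirical mass at most $KL/n$, and an arbitrary interval differs from a union of cells within at most two open cells. Monotonicity in $u$ now gives (12).

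*Step 2: decomposition.* Put $J_i=J(T_i,W_i)$. Applying (2) and (5) to $P_n$ gives $\widehat h(a)-a^\top\widetilde\omega^{\,a}=A_1+A_2$, where

$$
A_1=\frac1n\sum_{i:\delta_i=0}\{\widehat\Psi(T_i,\widehat W_i)-\widehat\Phi(J_i,\widehat W_i)\},
$$

$$
A_2=\frac1{n^2}\sum_{i:\delta_i=0}\sum_j\psi_{\delta_j}(\widehat W_i-\widehat W_j)\{1(T_j\in J_i)-[j\prec_ai]\},
$$

and ties in $\prec_a$ count $1/2$. The total is nonnegative, because $\prec_a$ is realized by a completion of the sample.

By (6), a term of $A_2$ can be nonzero only if $\delta_j=0$, $\widehat W_i>\widehat W_j$ and $W_i\le W_j$. Such a term is at most $2\kappa$, and it requires $W_j\in[W_i,W_i+2\kappa]$. By (C1) and the DKW inequality, the fraction of subjects who are censored and have $W_j$ in such an interval is at most $2M\kappa+K\sqrt{L/n}$. Thus $A_2\le KML/n$.

*Step 3: bounding $A_1$.* Choose a deterministic $\eta=Kv$ with $\eta\ge2v+2\kappa$. Let $J$ be a cut containing $T_i$. Apply (12) to $J\setminus J_i$ or to $J_i\setminus J$, according to which cut is larger. This gives

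$$
\widehat\Phi(J,\widehat W_i)-\widehat\Phi(J_i,\widehat W_i)\le\max_\pm\{\Psi(T_i,W_i\pm\eta)-\Phi(J_i,W_i\pm\eta)\}+Kv^2 .
$$

Both expressions in braces are nonnegative, so their maximum is at most their sum. The function $\Phi(J_i,\cdot)$ is convex, and $\Phi(J_i,W_i)=\Psi(T_i,W_i)$. The sum is therefore at most $H(T_i,W_i)$, where

$$
H(c,u)=\Psi(c,u+\eta)+\Psi(c,u-\eta)-2\Psi(c,u).
$$

Since $\Psi(c,\cdot)$ is convex with slopes in $[0,1]$, we have $0\le H\le\eta$ and $\int H(c,u)\,du\le\eta^2$. Condition (C1) gives $E\{(1-\delta)H(T,W)\}\le M\eta^2$. By Bernstein's inequality,

$$
A_1\le2M\eta^2+K\eta L/n+Kv^2\le KMv^2 .
$$

This proves the stated bound.

Finally, $a^\top\widetilde\omega^{\,a}$ is a $V$-statistic of the form (11). Its kernel is bounded and has mean $h(a)$ by Proposition 1. The central limit theorem of Hoeffding (1948) gives the normal limit. ∎

### Proof of Theorem 5

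The law $P_\epsilon$ has the same covariate distribution and end of follow-up as $P$. Its cause-specific hazards before $\tau(x)$ are $\Lambda_1$ and $\epsilon\Lambda_0$. Indeed, multiplication by $w$ replaces the at-risk probability $e^{-\Lambda_1-\Lambda_0}$ by $e^{-\Lambda_1-\epsilon\Lambda_0}$, and multiplies the dropout hazard by $\epsilon$.

Under $\mathcal M_\epsilon$, let $\widetilde P$ be the law of $(\boldsymbol X,Y\wedge C_2,1(Y\le C_2))$. Since $C_1=\infty$ with conditional probability at least $g$, we have $\widetilde P\le P/g$. Thus follow-up under $\widetilde P$ also ends with censoring at $\tau(x)$.

Further censoring by the conditionally independent $C_1$ leaves the failure hazard unchanged and adds $(1-\epsilon)\Lambda_0$ to the censoring hazard. The observed law is therefore $P$ exactly when $\widetilde P=P_\epsilon$. Conversely, take any completion of $P_\epsilon$, set $C_2=T$, and generate $C_1$ independently given $\boldsymbol X$. This gives a member of $\mathcal M_\epsilon$ with observed law $P$. Hence the identified set is $\Omega(P_\epsilon)$, and Theorem 1 and Proposition 1 apply.

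When $\epsilon=0$, the compatible laws have conditional hazard $\Lambda_1$ through $\tau(x)$ and are unrestricted afterwards. These are also exactly the laws compatible with $Y\perp C\mid\boldsymbol X$.

For estimation, put $N=n^{-1}\sum_i\widehat w_i$. Every $f\in\mathcal F$ satisfies $|f|\le5/2$, so

$$
|(\widehat P_\epsilon-P_\epsilon)f|\le\frac52|N-1|+\frac5{2n}\sum_i|\widehat w_i-w_i|+|(P_n-P)(wf)|.
$$

Moreover, $|N-1|\le n^{-1}\sum_i|\widehat w_i-w_i|+|(P_n-P)w|$ and $w\le1/g$. Hoeffding's inequality, (10) and Lemma 1 complete the proof. ∎
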